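\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{Robust Output Regulation of Polynomial Exogenous Signals\\ for Tame Lipschitz Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear systems, an internal model keeps regulation exact in spite of model errors. Under unstructured nonlinear perturbations, this property is known to survive for constant exogenous signals and to fail for sinusoids. We show that it survives for polynomials of every degree, provided the dynamics are globally Lipschitz and tame, that is, definable in an o-minimal structure. Lipschitz semialgebraic maps and feedforward networks with ReLU or sigmoidal units are examples. If such a closed loop contains a chain of $N+1$ error integrators and is globally exponentially stable, uniformly over constant signals and loads, then every polynomial of degree $N$ is regulated with error $O(1/t)$. No smoothness, slowness or immersion condition is needed, and a uniform finite-horizon bound holds as well. Every tame Lipschitz regulator for constant signals that is stable in this sense can be upgraded to any degree by a linear filter. Conversely, among linear exosystems without decaying modes, only those generating polynomials admit a stabilizing finite-dimensional Lipschitz regulator that is robust to all tame perturbations of small Lipschitz constant.
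\end{abstract}

\section{Introduction}

The practical value of the internal model principle \cite{francis,davison} is that stability implies regulation. Once a linear regulator contains the modes of the exosystem, the error tends to zero for every linear plant that the regulator stabilizes.

Nonlinear plants distort the exogenous signals, so the input that keeps the error at zero depends on the nonlinearities. Classical designs \cite{isidori,byrnes,huang} therefore work with the solution of the regulator equations. They obtain robustness from structural conditions, such as immersion or polynomial nonlinearities of known degree. Generic nonlinear internal models \cite{mpi}, which remain in use in recent designs \cite{wang}, relax these conditions but still rely on knowledge of the plant. For constant signals no such structure is needed, because integral action tolerates unstructured perturbations \cite{desoer,astolfi}. For a sinusoid, Bin, Astolfi and Marconi \cite{bin} gave a problem in which no smooth finite-dimensional regulator tolerates them. To our knowledge, constants have remained the only persistent signals for which a finite-dimensional Lipschitz regulator is known to give exact regulation under unstructured nonlinear perturbations.

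Cichella and Marconi \cite{cm} study polynomial exogenous signals, motivated by B\'ezier trajectories. They propose a decoupled filtering architecture and prove that it regulates linear plants whose linear uncertainty satisfies a small-gain condition. Nonlinear plants, transient bounds and piecewise-polynomial signals are among their open questions.

At first sight, polynomials are poor candidates for a nonlinear theory. They are unbounded, so arguments based on compact limit sets do not apply. They are not slow, and the theory of slowly varying inputs \cite{huangrugh,khalil} bounds the error only by a multiple of their speed. Moreover, a small nonlinearity turns $t^N$ into an unbounded signal, such as $t^{N-1/2}$, that no chain of integrators generates.

The observation behind this paper is that the chain need not generate that signal. It is enough that the signal's derivative of order $N+1$ tends to zero. For a large class of nonlinearities, called tame, this follows from the growth rate alone, because tame functions cannot oscillate indefinitely.

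Throughout, the plant is tame and globally Lipschitz, and stability means global exponential stability, uniform over constant signals and constant loads. We obtain the following results.
\begin{itemize}
\item Stability implies regulation. A stable tame Lipschitz loop with a chain of $N+1$ error integrators regulates every polynomial of degree $N$. On a finite horizon, the error decays with power $N+1$ of the distance from a bounded number of instants (Theorem~\ref{thm:main}).
\item Polynomial regulation reduces to set-point regulation. A linear filter with an explicit cutoff turns any stabilizing tame Lipschitz set-point regulator into a robust regulator of degree $N$ (Theorem~\ref{thm:lift}). The controller of \cite{cm} tolerates tame nonlinear uncertainty under its original small-gain condition (Theorem~\ref{thm:cm}).
\item No other linear exosystem shares this property. For exosystems that generate the constants and have no decaying modes, robust regulation by a finite-dimensional tame Lipschitz regulator is possible if and only if all signals are polynomials and the plant has a set-point regulator (Theorem~\ref{thm:iff}). Tameness cannot be replaced by smoothness, and exponential convergence cannot be guaranteed (Theorem~\ref{thm:neg}).
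\end{itemize}

Several of our tools come from elsewhere. Successive correction of a quasi-steady state is familiar from slow-manifold computations \cite{fraser}. Bounding derivatives on intervals of monotonicity is a device of Yomdin and Gromov \cite{gromov}. O-minimality has been used for hybrid systems \cite{lps} and for the growth rates of nonexpansive iterations \cite{bgv}, following work on the piecewise-linear case \cite{kohlberg}. The sinusoidal case of our negative result is a variant of \cite{bin}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:approach} proves the main estimate, and Section~\ref{sec:robust} uses it for design. Section~\ref{sec:other} gives the converse, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:concl} discusses limitations.

\section{Problem Formulation}\label{sec:problem}

The plant and the regulator are
\begin{align}
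\dot x&=f(x,u,w)+\delta(x,u,w),\qquad y=h(x,w),\qquad e=Cx+Qw,\label{eq:plant}\\
\dot\xi&=g(\xi,y),\qquad u=k(\xi,y).\label{eq:reg}
\end{align}
Here $x\in\R^n$, $u\in\R^m$, $e\in\R^p$ and $\xi\in\R^{n_\xi}$. The vector $y$ is the measurement, $w$ is the exogenous signal, and $\delta$ is an unknown perturbation. Norms are Euclidean, and Lipschitz always means globally Lipschitz.

We fix an \emph{o-minimal structure} \cite{vdd,vdm}. This is a collection of subsets of the spaces $\R^j$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. In addition, each of its subsets of $\R$ must be a finite union of points and intervals. Its members are called \emph{tame}, and a map is tame if its graph is. The semialgebraic sets form one such structure. A larger one \cite{dmm} also contains $\exp$, $\log$, $\tanh$, $\arctan$ and real powers. The sine function on the whole line is not tame.

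\begin{assum}\label{asm}
The maps $f,\delta,h,g,k$ are tame and Lipschitz, and $C\ne0$.
\end{assum}

A family of sets or functions indexed by a real vector $\lambda$ is tame if it is tame jointly in $\lambda$ and the other variables. We use four standard facts \cite{vdd,vdm}.
\begin{enumerate}
\item[(T1)] Sets defined from tame sets by first-order formulas are tame. In particular, so are compositions, suprema and derivatives of tame maps.
\item[(T2)] In a tame family of subsets of $\R$, the number of boundary points is uniformly bounded.
\item[(T3)] For each $j$, a tame function of one variable is $C^j$ outside a finite set.
\item[(T4)] A tame family of nonempty sets has a tame selection.
\end{enumerate}
Applying (T2) to domains, sets of nonsmooth points and sign sets gives the form we need.
\begin{enumerate}
\item[(T5)] Take finitely many tame families of subsets of $[0,\infty)$, and of real functions on such subsets. There are sets $\Sigma_\lambda$, of cardinality bounded independently of $\lambda$, with the following property. On each component of $(0,\infty)\setminus\Sigma_\lambda$, each subset is full or empty, and each function is either undefined or $C^2$ with first and second derivatives of constant sign.
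\end{enumerate}
Signals are defined and locally bounded on $[0,\infty)$. The polynomials of a given degree, indexed by their coefficients, form a tame family of signals.

Let $F$ be $L$-Lipschitz and let $\mathcal D$ be a subspace of the state space. We call $\dot z=F(z,w)$ \emph{set-point stable for loads in $\mathcal D$} if there are $M\ge1$ and $\alpha>0$ such that, for all constant $w$ and $d\in\mathcal D$, the system $\dot z=F(z,w)+d$ has an equilibrium $\pi(w,d)$ and all its solutions satisfy
\begin{equation}\label{eq:ges}
|z(t)-\pi(w,d)|\le Me^{-\alpha t}|z(0)-\pi(w,d)|.
\end{equation}
For a linear loop this says that the state matrix is Hurwitz. The definition involves only constant inputs, and it asks for no common Lyapunov function.

The \emph{robust regulation problem} for a class $\mathcal W$ of signals is to find a regulator \eqref{eq:reg} such that
\begin{enumerate}
\item[(R1)] the nominal loop ($\delta=0$) is set-point stable for loads acting on the plant equation; and
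\item[(R2)] for some $\varepsilon>0$, $e(t)\to0$ for every initial state, every $w\in\mathcal W$, and every tame $\delta$ with Lipschitz constant at most $\varepsilon$.
\end{enumerate}
A \emph{set-point regulator} is a regulator that satisfies (R1) and gives $e=0$ at all the equilibria in (R1).

We record a standard converse Lyapunov construction, with explicit constants. Set
\begin{equation}\label{eq:gamma}
\gamma=\frac2\alpha M^{1+2L/\alpha}.
\end{equation}

\begin{lem}\label{lem:lyap}
Let $\Phi$ be $L$-Lipschitz, and let the flow $\phi_s$ of $\dot v=\Phi(v)$ satisfy $|\phi_s(v)|\le Me^{-\alpha s}|v|$ for $s\ge0$. There is a Lipschitz function $V$ with $|v|\le V(v)\le M|v|$ such that, almost everywhere along solutions of $\dot v=\Phi(v)+r(t)$,
\begin{equation}\label{eq:V}
\dot V\le\tfrac\alpha2\big(\gamma|r|-V\big).
\end{equation}
\end{lem}

\begin{proof}
Let $V(v)=\sup_{s\ge0}e^{\alpha s/2}|\phi_s(v)|$. The two bounds and the inequality $V(\phi_s(v))\le e^{-\alpha s/2}V(v)$ are immediate. The terms with $s\ge\tau_0=(2/\alpha)\ln M$ are at most $|v|$, so the supremum can be restricted to $[0,\tau_0]$. By Gronwall's inequality, $V$ has Lipschitz constant at most $e^{(L+\alpha/2)\tau_0}=\alpha\gamma/2$. Since $v(t+s)=\phi_s(v(t))+sr(t)+o(s)$ for almost every $t$, \eqref{eq:V} follows.
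\end{proof}

For a set-point stable system, any signal $w$ and any constant $\bar w$, the lemma gives
\begin{equation}\label{eq:iss}
|z(t)-\pi(\bar w,0)|\le M|z(0)-\pi(\bar w,0)|+\gamma L\sup_{[0,t]}|w-\bar w|.
\end{equation}
Applied to the constant solution $\pi(w',d')$, it also gives
\begin{equation}\label{eq:pi}
|\pi(w,d)-\pi(w',d')|\le\gamma\big(L|w-w'|+|d-d'|\big).
\end{equation}
The equilibrium is unique, so the graph of $\pi$ is $\{F(z,w)+d=0,\ d\in\mathcal D\}$. Thus $\pi$ is tame when $F$ is. For a polynomial of degree $N$, \eqref{eq:iss} yields only $e=O(t^N)$. We must gain $N+1$ powers of $t$ without differentiating $F$.

\section{Proposed approach}\label{sec:approach}

Consider a closed loop $\dot z=F(z,w)$ whose state consists of $x$, vectors $\eta_0,\dots,\eta_N$ of equal dimension, and possibly further components. We assume that its equations include the chain
\begin{equation}\label{eq:chain}
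\dot\eta_j=\eta_{j+1},\qquad j=0,\dots,N-1.
\end{equation}
The polynomial internal model is the case $\dot\eta_N=e$.

We will construct a path of loaded equilibria that nearly solves the differential equation, and then show that this path attracts all solutions. Attraction is delicate, because the path may move arbitrarily fast while \eqref{eq:ges} concerns frozen systems only. The next lemma shows that a tame vector field, seen from the path, changes slowly at all but exponentially small scales.

\begin{lem}\label{lem:slow}
Let $\Phi_\lambda:\R^{n_z}\times[0,\infty)\to\R^{n_z}$ be a tame family, $L$-Lipschitz in the first argument, with $\Phi_\lambda(0,s)=0$. Given $\varepsilon,\tau>0$, there are constants $K,c,\ell_0>0$ and sets $\Sigma_\lambda$ of at most $K$ points with the following property. Suppose that $\ell\ge\ell_0$, that $I=[t-\ell/2,t+\ell/2]\subset(0,\infty)\setminus\Sigma_\lambda$, and that
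\[
|\Phi_\lambda(v,s')-\Phi_\lambda(v,s)|\le R\qquad\text{for all $v$ and all $s,s'\in I$.}
\]
Then, for all $v$, all $s\in[t-\ell/4,t]$ and all $s'\in[s,s+\tau]$,
\begin{equation}\label{eq:slow}
|\Phi_\lambda(v,s')-\Phi_\lambda(v,s)|\le\varepsilon|v|+KRe^{-c\ell/4}.
\end{equation}
\end{lem}

\begin{proof}
We suppress $\lambda$; every object below is tame jointly in $\lambda$. Choose $c$ with $2L(e^{c\tau}-1)=\varepsilon/2$, and let $\ell_0=\tau(4+8n_zL/\varepsilon)$. Define
\[
\mathcal B(s)=\big\{v:\ |\Phi(v,s')-\Phi(v,s)|>\varepsilon|v|\text{ for some }s'\in[s,s+\tau]\big\}.
\]
Let $\varrho(s)\in[0,\infty]$ be the supremum of $|v|$ over $\mathcal B(s)$, with $\varrho(s)=0$ if the set is empty. Treating $|v|>\varrho(s)$ and $|v|\le\varrho(s)$ separately, we see that the left side of \eqref{eq:slow} is at most $\varepsilon|v|+2L\varrho(s)$. It therefore suffices to bound $\varrho$. The hypothesis gives $\varrho\le R/\varepsilon$ on $[t-\ell/2,t+\ell/4]$.

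Where $0<\varrho<\infty$, use (T4) to select $v(s)\in\mathcal B(s)$ with $|v(s)|\ge\varrho(s)/2$, and put
\[
\mu(s)=|v(s)|,\qquad a(s)=\frac{v(s)}{\mu(s)},\qquad b(s)=\frac{\Phi(v(s),s)}{\mu(s)}.
\]
Then $|a|=1$ and $|b|\le L$. Choose $\Sigma_\lambda$ by applying (T5) to $\mu$, the components of $a$ and $b$, and the sets $\{\varrho=0\}$, $\{\varrho=\infty\}$, $\{\dot\mu>c\mu\}$ and $\{\dot\mu<-c\mu\}$.

If $\varrho=0$ on $I$, there is nothing to prove. Otherwise $0<\varrho<\infty$ on $I$, and one of $\dot\mu>c\mu$, $\dot\mu<-c\mu$, $|\dot\mu|\le c\mu$ holds throughout $I$. In the first two cases, compare $\mu(s)$ with $\mu(t+\ell/4)$ and $\mu(t-\ell/2)$, respectively. For $s\in[t-\ell/4,t]$ this gives
\[
\varrho(s)\le2\mu(s)\le(2R/\varepsilon)e^{-c\ell/4},
\]
as required.

We now exclude the third case. Let $[s,s+\tau]\subset I$, and let $s'$ be a time witnessing $v(s)\in\mathcal B(s)$. Inserting $\Phi(v(s'),s')$, we obtain
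\begin{align*}
\varepsilon\mu(s)&<L|v(s')-v(s)|+|\mu(s')b(s')-\mu(s)b(s)|\\
&\le\mu(s)\big(L|a(s')-a(s)|+|b(s')-b(s)|\big)+2L|\mu(s')-\mu(s)|.
\end{align*}
The last term is at most $\varepsilon\mu(s)/2$, by the choice of $c$. So on every subinterval of length $\tau$, the variations of the $2n_z$ components of $La$ and $b$ add up to more than $\varepsilon/2$. These components are monotone on $I$ with values in $[-L,L]$, so their variations over $I$ add up to at most $4n_zL$. Hence $\lfloor\ell/\tau\rfloor\le8n_zL/\varepsilon$, which contradicts $\ell\ge\ell_0$.
\end{proof}

\begin{thm}\label{thm:main}
Consider a loop $\dot z=F(z,w)$ containing the chain \eqref{eq:chain}. Suppose that
\begin{enumerate}
\item[(i)] $F$ is tame and Lipschitz;
\item[(ii)] the loop is set-point stable for loads whose $\eta_N$ block is zero; and
\item[(iii)] $e=0$ at all the equilibria in (ii), which is automatic if $\dot\eta_N=e$.
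\end{enumerate}
Then the following hold for every initial state.
\begin{enumerate}
\item[(a)] If $w$ is a tame signal and $w(t)=O(t^a)$ with $a\ge0$, then $e(t)=O(t^{a-N-1})$. In particular, $e(t)=O(1/t)$ for every polynomial $w$ of degree at most $N$.
\item[(b)] For every tame family of signals $w_\lambda$, there are a constant $K$ and sets $\Sigma_\lambda$ of at most $K$ instants, independent of the initial state, such that for all $\lambda$ and all $0\le t\le T$,
\begin{equation}\label{eq:main}
|e(t)|\le\frac{KR}{(1+\ell)^{N+1}},\qquad \ell=\operatorname{dist}\big(t,\Sigma_\lambda\cup\{0,T\}\big),
\end{equation}
where $R=|z(0)-\pi(w_\lambda(0),0)|+\sup_{[0,T]}|w_\lambda-w_\lambda(0)|$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from (b) with $T=2t$, since then $R=O(t^a)$ and $\ell\ge t/2$ for large $t$.

To prove (b), write $w=w_\lambda$ and $\bar z=\pi(w(0),0)$. The letter $K$ denotes constants independent of $\lambda$, $t$, $T$ and $z(0)$. By \eqref{eq:iss}, $|z-\bar z|\le KR$ on $[0,T]$, and then $|e|\le KR$ by (iii). We may therefore assume that $\ell$ exceeds any fixed constant, and in particular that $\ell\ge1$.

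\emph{Step 1: a path of equilibria.} Let $\mathcal P$ be the projection that sets the $\eta_N$ block to zero. Define $z_{-1}\equiv\bar z$ and
\begin{equation}\label{eq:iter}
z_i(s)=\pi\big(w(s),-\mathcal P\dot z_{i-1}(s)\big),\qquad\text{that is,}\qquad F(z_i,w)=\mathcal P\dot z_{i-1},
\end{equation}
for $i=0,\dots,N$. By (T1) and (T3), these are tame families, each defined for all but finitely many $s$. Let $q_i=z_i-z_{i-1}$, and let $\theta$ be the $\eta_0$ block of $q_0$. We include in $\Sigma_\lambda$ the points that (T5) assigns to the components of $q_0,\dots,q_N$ and of $\theta,\dot\theta,\dots,\theta^{(N)}$. Each of these components is then $C^2$, and convex or concave, on $(t-\ell,t+\ell)$.

Put $\rho=\ell/(2N+4)$ and $J_i=\{s:|s-t|\le\ell-(i+1)\rho\}$, so that $J_{N+1}=I=[t-\ell/2,t+\ell/2]$. The derivative of a convex or concave function $\varphi$ lies between its backward and forward difference quotients. Hence
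\begin{equation}\label{eq:landau}
\sup_{J_{i+1}}|\dot\varphi|\le\frac2\rho\sup_{J_i}|\varphi|.
\end{equation}
By \eqref{eq:pi}, $|q_0|\le\gamma LR$ and $|q_{i+1}|\le\gamma|\dot q_i|$ on $J_0$. Induction using \eqref{eq:landau} now gives, for $0\le i\le N$,
\begin{equation}\label{eq:q}
\sup_{J_i}|q_i|\le\frac{KR}{\ell^{i}},\qquad
\sup_{J_{i+1}}|\dot q_i|\le\frac{KR}{\ell^{i+1}},\qquad
\sup_{I}|\theta^{(N+1)}|\le\frac{KR}{\ell^{N+1}}.
\end{equation}

By \eqref{eq:chain} and \eqref{eq:iter}, for $j<N$ the $\eta_{j+1}$ block of $z_i$ is the derivative of the $\eta_j$ block of $z_{i-1}$. Therefore the $\eta_N$ block of $\dot z_N$ equals $\theta^{(N+1)}$. The residual of the path $z_N$ is
\[
r:=F(z_N,w)-\dot z_N=-\mathcal P\dot q_N-(\dot z_N-\mathcal P\dot z_N),
\]
so \eqref{eq:q} yields
\begin{equation}\label{eq:res}
|r|\le KR\,\ell^{-N-1}\quad\text{and}\quad|z_N-\bar z|\le KR\qquad\text{on }I.
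\end{equation}

\emph{Step 2: attraction.} On $I$, the deviation $v=z-z_N$ satisfies $|v|\le KR$ and
\[
\dot v=\Phi(v,s)+r(s),\qquad\Phi(v,s)=F(z_N(s)+v,w(s))-F(z_N(s),w(s)).
\]
To define $\Phi$ for every $s\ge0$, set $z_N=0$ at the finitely many points where it is undefined. For frozen $s\in I$, the system $\dot v=\Phi(v,s)$ is the loop with constant signal $w(s)$ and load $-\mathcal P\dot z_{N-1}(s)$, centered at its equilibrium. By (ii), Lemma~\ref{lem:lyap} applies to it.

By \eqref{eq:res}, $|\Phi(v,s')-\Phi(v,s)|\le KR$ for all $v$ and all $s,s'\in I$. Apply Lemma~\ref{lem:slow} with $\varepsilon=1/(2\gamma)$ and $\tau=(4/\alpha)\ln(2M)$, and include its exceptional points in $\Sigma_\lambda$. On any window $[s,s+\tau]\subset[t-\ell/4,t]$, we can then freeze the second argument of $\Phi$ at the left endpoint and write
\[
\dot v=\Phi(v,s)+\tilde r,\qquad|\tilde r|\le\frac{|v|}{2\gamma}+\beta,\qquad\beta=KR\,\ell^{-N-1}.
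\]
Here $\beta$ absorbs the exponential term in \eqref{eq:slow}. On that window \eqref{eq:V} gives $\dot V\le\frac\alpha4(2\gamma\beta-V)$, and so
\[
|v(s+\tau)|\le\tfrac12|v(s)|+2\gamma\beta.
\]
Iterating over $\lfloor\ell/(4\tau)\rfloor$ consecutive windows ending at $t$, we get
\[
|v(t)|\le2^{-\lfloor\ell/(4\tau)\rfloor}KR+4\gamma\beta\le KR\,\ell^{-N-1}.
\]
By (iii), the error vanishes at $(z_N(t),w(t))$. Thus $|e(t)|\le\|C\|\,|v(t)|$, which proves \eqref{eq:main}.
\end{proof}

\begin{rem}[B\'ezier and piecewise-polynomial signals]\label{rem:bezier}
By \eqref{eq:main}, the total time in $[0,T]$ during which $|e|>\varepsilon$ is at most a constant times $(R/\varepsilon)^{1/(N+1)}$. Take B\'ezier curves on $[0,T]$ of any fixed degree, with control points and initial states in bounded sets. Then $R$ is bounded independently of $T$, and the error is $O(T^{-N-1})$ outside any prescribed small fraction of the horizon. For a bounded piecewise-polynomial signal of bounded degree, \eqref{eq:iss} bounds $R$ uniformly over the pieces. The bound on the time spent above $\varepsilon$ therefore holds on every piece, however long, and the knots need not be known.
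\end{rem}

\begin{rem}[Leading term]\label{rem:lead}
Suppose that $\dot\eta_N=e$ and that the loop is set-point stable for all loads. The proof can then be run with $\mathcal P$ equal to the identity and with one more iterate. The residual of $z_{N+1}$ is $-\dot q_{N+1}$, and the last row of \eqref{eq:iter} shows that the error at $z_{N+1}$ is $\theta^{(N+1)}$. In the setting of (a) this gives
\begin{equation}\label{eq:lead}
e(t)=\frac{d^{N+1}}{dt^{N+1}}\,\pi_{\eta_0}\big(w(t),0\big)+O(t^{a-N-2}),
\end{equation}
where $\pi_{\eta_0}$ is the $\eta_0$ block of $\pi$. This is a nonlinear form of the classical error-constant formula.
\end{rem}

\section{Partially unknown systems}\label{sec:robust}

The hypotheses of Theorem~\ref{thm:main} can be met whenever the plant has a set-point regulator $(g,k)$. Define its \emph{lift} to degree $N$, with cutoff $\omega_c>0$, by
\begin{equation}\label{eq:lift}
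\dot\eta_j=\eta_{j+1}\ \ (j<N),\qquad\dot\eta_N=g(\xi,y),\qquad
\xi=\sum_{j=0}^N\binom Nj\omega_c^{N-j}\eta_j,\qquad u=k(\xi,y).
\end{equation}
In transfer-function terms, $\dot\xi=g$ is replaced by $(1-W(s))\,s\xi=g$, where $W(s)=1-(s/(s+\omega_c))^N$ is a blocking filter of the type used in \cite{cm}.

Let $F_0(z,w)$, with $z=(x,\xi)$, be the vector field of the nominal set-point loop. Let $\pi_0$ be its equilibrium map, and let $L,M,\alpha,\gamma$ be its constants. Write $\hat\delta(z,w)=\delta(x,k(\xi,h(x,w)),w)$, and let $L_\delta$ be the Lipschitz constant of $\hat\delta$ with respect to $z$.

\begin{thm}\label{thm:lift}
Let Assumption~\ref{asm} hold and let $(g,k)$ be a set-point regulator. If
\begin{equation}\label{eq:sg}
\gamma^2\big(L_\delta^2+N^2\omega_c^2\big)<1,
\end{equation}
then the perturbed plant \eqref{eq:plant} in closed loop with \eqref{eq:lift} satisfies the hypotheses of Theorem~\ref{thm:main}. In particular, $e(t)=O(1/t)$ for every initial state and every polynomial $w$ of degree at most $N$.
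\end{thm}

\begin{proof}
Hypothesis (i) is clear. Fix a constant $w$, a load $d_x$ on the plant, and loads $d_j$ on the equations for $\eta_j$, $j<N$. By \eqref{eq:pi} and $\gamma L_\delta<1$, the map $z\mapsto\pi_0\big(w,(d_x+\hat\delta(z,w),0)\big)$ is a contraction. At its fixed point $\bar z=(\bar x,\bar\xi)$, the perturbed and loaded plant is at rest, $g=0$, and $e=0$. Set $\bar\eta_{j+1}=-d_j$ for $j<N$, and choose $\bar\eta_0$ so that $\xi=\bar\xi$. This is an equilibrium of the lifted loop with $e=0$. It remains to prove uniform exponential stability.

Tildes denote deviations from this equilibrium. For $0\le j\le N$ put $\nu_j=(\partial+\omega_c)^{N-j}\partial^j\tilde\eta_0$, where $\partial^i\tilde\eta_0$ stands for $\tilde\eta_i$. For $j\ge1$ put $\sigma_j=\nu_{j-1}-\nu_j$. Then $\nu_0=\tilde\xi$ and $\nu_N=\tilde\eta_N$, and $(\tilde\xi,\sigma_1,\dots,\sigma_N)$ is an invertible linear function of $\tilde\eta$. Since $\sigma_j=\omega_c(\partial+\omega_c)^{N-j}\partial^{j-1}\tilde\eta_0$ and $\tilde\xi=\tilde\eta_N+\sum_j\sigma_j$,
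\[
\dot\sigma_j=\omega_c\nu_j,\qquad\dot{\tilde\xi}=g(\xi,y)+\omega_c\sum_{j=1}^N\nu_j.
\]
Hence $\dot{\tilde z}=F_0(\bar z+\tilde z,w)-F_0(\bar z,w)+r$, where
\[
r=\Big(\hat\delta(z,w)-\hat\delta(\bar z,w),\ \ \omega_c\sum_{j=1}^N\nu_j\Big).
\]
The point $\bar z$ is a loaded equilibrium of the nominal set-point loop, so Lemma~\ref{lem:lyap} provides a function $V(\tilde z)$. From \eqref{eq:V} and $2\gamma V|r|\le V^2+\gamma^2|r|^2$,
\begin{equation}\label{eq:V2}
\frac2\alpha\frac{d}{dt}V^2\le-V^2+\gamma^2|r|^2\le-(1-\gamma^2L_\delta^2)V^2+\gamma^2N\omega_c^2\sum_{j=1}^N|\nu_j|^2.
\end{equation}

Next, $\frac{d}{dt}|\sigma_j|^2=\omega_c\big(|\nu_{j-1}|^2-|\nu_j|^2-|\sigma_j|^2\big)$. Summing these identities shows that the function $U=\omega_c^{-1}\sum_{j=1}^N(N+1-j)|\sigma_j|^2$ satisfies
\begin{equation}\label{eq:U}
\dot U=N|\tilde\xi|^2-\sum_{j=1}^N|\nu_j|^2-\omega_cU.
\end{equation}
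Let $Y=(2/\alpha)V^2+\gamma^2N\omega_c^2U$. Since $|\tilde\xi|\le V$, \eqref{eq:V2} and \eqref{eq:U} give
\[
\dot Y\le-\big(1-\gamma^2L_\delta^2-\gamma^2N^2\omega_c^2\big)V^2-\gamma^2N\omega_c^3U.
\]
By \eqref{eq:sg}, $Y$ decays exponentially. It is bounded above and below by positive multiples of $|(\tilde x,\tilde\eta)|^2$, and none of the constants depends on $w$ or on the loads. This proves (ii) and (iii).
\end{proof}

\begin{rem}
As in \cite{cm}, the two parts of the design are separate. The cutoff depends on the set-point loop only through $\gamma$, so one lift serves every family of plants that $(g,k)$ regulates with common constants. If the set-point regulator consists of $p$ integrators and a static feedback, the lift has order $(N+1)p$. This is the order of the linear internal model, so the nonlinearity costs no additional states.
\end{rem}

Theorem~\ref{thm:main} also applies to the architecture of \cite{cm} without modification. For a linear nominal plant $f=Ax+Bu+Pw$, that controller is
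\begin{equation}\label{eq:cm}
\begin{aligned}
\dot\eta&=D\eta+\Upsilon(e-C\chi),&\dot\chi&=A\chi+B(u-u_{\rm id}),\\
u_{\rm id}&=K_x(x-\chi)+K_\eta\eta,\qquad&u&=W(s)u_{\rm id}.
\end{aligned}
\end{equation}
The pair $(D,\Upsilon)$ is similar to $p$ chains of $N+1$ integrators, and $W(s)=C_W(sI-A_W)^{-1}B_W$. Let $T_\delta(s)$ be the nominal closed-loop transfer matrix from an additive input on the plant equation to $(x,u)$. Its two blocks are called $T_A$ and $T_B$ in \cite{cm}.

\begin{thm}\label{thm:cm}
Suppose that $A$, $A_W$ and $\big[\begin{smallmatrix}A+BK_x&BK_\eta\\\Upsilon C&D\end{smallmatrix}\big]$ are Hurwitz, and that $W(s)-I_m=O(s^{N+1})$ at the origin. Let $\Delta$ be a matrix with $\|\Delta T_\delta\|_\infty<1$. Then the conclusions of Theorem~\ref{thm:main} hold for the controller \eqref{eq:cm} and every tame Lipschitz $\delta$ satisfying
\begin{equation}\label{eq:dom}
|\delta(x,u,w)-\delta(x',u',w)|\le\left|\Delta\begin{bmatrix}x-x'\\u-u'\end{bmatrix}\right|.
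\end{equation}
\end{thm}

\begin{proof}
Let $x_W$ be the filter state and $\zeta=(\chi,x_W)$. Then $\dot\zeta=A_\zeta\zeta+B_\zeta u_{\rm id}$ and $C\chi=C_\zeta\zeta$, where
\[
A_\zeta=\begin{bmatrix}A&BC_W\\0&A_W\end{bmatrix},\qquad B_\zeta=\begin{bmatrix}-B\\B_W\end{bmatrix},\qquad C_\zeta=[\,C\ \ 0\,].
\]
Write the loop as $\dot z=M_{\rm n}z+E\delta(Hz,w)+Gw$, with $Hz=(x,u)$. In the coordinates $((x-\chi,\eta),\zeta)$, the matrix $M_{\rm n}$ is block triangular with Hurwitz diagonal blocks. The strict bounded real lemma \cite{zdg} gives $X\succ0$ with
\[
M_{\rm n}^\top X+XM_{\rm n}+XEE^\top X+H^\top\Delta^\top\Delta H\prec0.
\]
By \eqref{eq:dom}, the difference $\tilde z$ of two solutions with the same signal and load satisfies $\frac{d}{dt}\tilde z^\top X\tilde z\le-2\alpha\tilde z^\top X\tilde z$ for a fixed $\alpha>0$. For constant inputs the flow maps are thus commuting contractions, and their common fixed point is an equilibrium. So the loop is set-point stable for all loads.

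We still need a chain driven by $e$ rather than by $e-C\chi$. The transfer matrix
\[
C_\zeta(sI-A_\zeta)^{-1}B_\zeta=C(sI-A)^{-1}B\,(W(s)-I_m)
\]
is $O(s^{N+1})$, so $C_\zeta A_\zeta^{-j}B_\zeta=0$ for $j=1,\dots,N+1$. Take $\eta$ in chain coordinates and set $\hat\eta_j=\eta_j+C_\zeta A_\zeta^{j-N-1}\zeta$. This change of coordinates is invertible, and it gives $\dot{\hat\eta}_j=\hat\eta_{j+1}$ for $j<N$ and $\dot{\hat\eta}_N=e$. Theorem~\ref{thm:main} applies.
\end{proof}

The robustness theorem of \cite{cm} is the linear case $\delta=\Delta A\,x+\Delta B\,u$, with $\Delta=[\,\Delta A\ \ \Delta B\,]$.

\section{Other exogenous signals}\label{sec:other}

We now show that neither the class of signals nor the restriction to tame perturbations can be given up. The tool is a volume count: a state of fixed dimension cannot distinguish between too many perturbations.

\begin{thm}\label{thm:neg}
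Consider the plant \eqref{eq:plant} with any finite-dimensional Lipschitz regulator, tame or not. Let $n_z=n+n_\xi$, and suppose that the nominal loop with $w=0$ has a globally exponentially stable equilibrium. Let $z(0)=0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Let $w_1(t)=2e^{\sigma t}\cos\omega t$ and $w(t)=O(e^{\sigma t})$, with $\sigma,\omega\ge0$ not both zero. Then $e(t)\not\to0$ for some semialgebraic $\varepsilon$-Lipschitz perturbation $\delta(w)$.
\item[(b)] Let $w_1(t)=t$ and $w(t)=O(t)$. Then $\limsup_{t\to\infty}t^{2n_z-1}|e(t)|>0$ for some semialgebraic $\varepsilon$-Lipschitz perturbation $\delta(w)$.
\item[(c)] Let $w_1(t)=t$. Then $e(t)\not\to0$ for some $C^\infty$ perturbation $\delta(w)$, not required to be tame, whose $C^1$ norm is at most $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose a nonzero row $C_1$ of $C$ and a vector $b$ with $C_1b=1$. Let $z,z'$ be solutions with the same $w$ and with terms $b\,d(t)$ and $b\,d'(t)$ added to the nominal plant equation. Put $\tilde z=z-z'$ and $S(s)=\int_t^{t+s}(d-d')$. Integration gives
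\[
\tilde z(t+s)=(b,0)S(s)+q(s),\qquad|q(s)|\le|\tilde z(t)|+L\int_t^{t+s}|\tilde z|.
\]
Applying $C_1$ to the plant block yields $|S(s)|\le|(e-e')(t+s)|+|C_1|\,|q(s)|$. We substitute this back and use Gronwall's inequality. For $\tau\le1$,
\begin{equation}\label{eq:inv}
\sup_{0\le s\le\tau}\Big|\int_t^{t+s}(d-d')\Big|\le K_0\Big(|z(t)-z'(t)|+\sup_{[t,t+\tau]}|e-e'|\Big),
\end{equation}
with $K_0$ independent of $t$ and of the solutions.

For (a) and (b), fix distinct rationals $a_1,\dots,a_{2n_z}\in[1/2,1]$ and consider
\[
\delta_c(w)=b\sum_{i=1}^{2n_z}c_i\max(1,|w_1|)^{a_i},\qquad\sum_i|c_i|\le\varepsilon/|b|.
\]
These maps are semialgebraic and $\varepsilon$-Lipschitz. Write $\delta_c(w(t))=b\,d_c(t)$, and let $z_c$ and $e_c$ be the resulting state and error. By Lemma~\ref{lem:lyap}, $|z_c(t)|\le K\rho(t)$ uniformly in $c$, where $\rho(t)=1+\sup_{[0,t]}|w|$.

For $0<\beta\le1$, let $\mathcal A(t,\beta)$ be the closed set of admissible $c$ such that $|e_c|\le\beta$ on $[t,t+\tau]$. Cover the ball containing the states $z_c(t)$ by $K(\rho(t)/\beta)^{n_z}$ sets of diameter $\beta$. By \eqref{eq:inv}, two elements of $\mathcal A(t,\beta)$ whose states lie in the same set differ by an element of
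\[
\mathcal E(t,\beta)=\Big\{c\in\R^{2n_z}:\ \sup_{0\le s\le\tau}\Big|\int_t^{t+s}d_c\Big|\le3K_0\beta\Big\}.
\]
Therefore
\begin{equation}\label{eq:vol}
\vol\mathcal A(t,\beta)\le K\big(\rho(t)/\beta\big)^{n_z}\vol\mathcal E(t,\beta).
\end{equation}

(a) Choose $\tau\in(0,1]$ with $\cos\omega s\ge1/2$ on $[0,\tau]$. Let $t_j=2\pi j/\omega$, or $t_j=j$ if $\omega=0$. For $s\in[0,\tau]$,
\[
d_c(t_j+s)=\sum_ic_ie^{\sigma a_it_j}w_1(s)^{a_i}.
\]
The functions $w_1^{a_i}$ are linearly independent on $[0,\tau]$, because $w_1$ is continuous, positive and nonconstant there. Since $\sum_ia_i\ge n_z$, we get $\vol\mathcal E(t_j,\beta)\le K\beta^{2n_z}e^{-\sigma n_zt_j}$. By \eqref{eq:vol}, $\vol\mathcal A(t_j,\beta)\le K\beta^{n_z}$ for all $j$. If $e_c\to0$, then $c\in\mathcal A(t_j,\beta)$ for all large $j$. By Fatou's lemma, such $c$ lie in a set of volume at most $K\beta^{n_z}$. As $\beta$ is arbitrary, regulation fails for almost every admissible $c$.

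(b) Take $\tau=1$. The Wronskian of the functions $(1+s)^{a_i}$ at $s=0$ is a nonzero Vandermonde determinant. Their span thus has a basis $\psi_j(s)=s^j+O(s^{2n_z})$, $0\le j<2n_z$. For $t\ge1$,
\[
d_c(t+s)=\sum_ic_it^{a_i}(1+s/t)^{a_i}=\sum_jc'_j\,t^j\psi_j(s/t),
\]
where the determinant of $c\mapsto c'$ is a nonzero constant times $t^{\sum_ia_i-n_z(2n_z-1)}$. As $t\to\infty$, $t^j\psi_j(s/t)\to s^j$ uniformly on $[0,1]$. So for large $t$ we have $|c'|\le K\beta$ on $\mathcal E(t,\beta)$, and \eqref{eq:vol} gives
\[
\vol\mathcal A(t,\beta)\le K\big(\beta t^{2n_z-1}\big)^{n_z}.
\]
Take $\beta=\beta_0t^{1-2n_z}$ along integer $t$, and let $\beta_0\to0$. As in (a), $e_c(t)=o(t^{1-2n_z})$ can hold only on a null set of parameters.

(c) Take a smooth bump $\psi$ supported in $(0,1)$, with $\int\psi>0$ and $|b|\,\|\psi\|_{C^1}\le\varepsilon$. Let $\delta(w)=b\sum_{j\ge0}c_j\psi(w_1-j)$, and choose $c_j\in\{0,1\}$ recursively. The two choices of $c_j$ share the state $z(j)$. By \eqref{eq:inv}, one of them gives $\sup_{[j,j+1]}|e|\ge(2K_0)^{-1}\int\psi$. We make that choice for every $j$.
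\end{proof}

Combining this with Theorem~\ref{thm:lift} settles the problem of Section~\ref{sec:problem}.

\begin{thm}\label{thm:iff}
Let Assumption~\ref{asm} hold. Let $\mathcal W$ be the set of outputs of a finite-dimensional linear exosystem with no eigenvalue in the open left half-plane, and suppose that $\mathcal W$ contains the constant signals. The robust regulation problem for $\mathcal W$ is solvable if and only if every signal in $\mathcal W$ is a polynomial and the plant has a set-point regulator.
\end{thm}

\begin{proof}
Suppose both conditions hold. Let $N$ bound the degrees in $\mathcal W$, and choose $\omega_c$ with $N\omega_c\gamma<1$. Since $k$ and $h$ are Lipschitz, \eqref{eq:sg} holds for every $\delta$ with small enough Lipschitz constant. Theorem~\ref{thm:lift} gives (R1) and (R2).

Conversely, take a regulator satisfying (R1) and (R2). A constant load is a tame perturbation with Lipschitz constant zero. Applying (R2) to constant signals and loads shows that the regulator is a set-point regulator. Now suppose that $\mathcal W$ contains a signal that is not a polynomial. Then $d/dt$ is not nilpotent on $\mathcal W$, so it has an eigenvalue $\sigma+i\omega\ne0$ with $\sigma,\omega\ge0$. The complexification of $\mathcal W$ contains $e^{(\sigma+i\omega)t}\bar w$ for some $\bar w\ne0$. After rescaling and renumbering, $\bar w_1=2$. The real part of this signal belongs to $\mathcal W$, and Theorem~\ref{thm:neg}(a) contradicts (R2).
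\end{proof}

\section{Examples}\label{sec:examples}

Integral action with state feedback is a set-point regulator for every stabilizable linear plant satisfying the rank condition at the origin \cite{davison}. The first two examples verify the same property for plants with large nonlinearities, by standard low-gain and high-gain arguments. Assumption~\ref{asm} remains in force.

\subsection{Stable plants}\label{sec:stable}

Let $m=p$ and $y=e$. Suppose that $\dot x=f(x,u,w)$ is set-point stable for all loads, with $(u,w)$ as the constant input and $\bar x(u,w,d)$ as the equilibrium. Suppose also that $u\mapsto C\bar x(u,w,d)$ is strongly monotone, with a constant $\mu>0$ independent of $w$ and $d$. This is a global version of the setting of \cite{desoer,simpson}.

The regulator $\dot\xi=e$, $u=-\kappa\xi$ is then a set-point regulator for small $\kappa>0$. Indeed, a strongly monotone Lipschitz map is bijective, so a unique input $\bar u$ gives zero steady-state error. Let $V(x,u)$ be the function of Lemma~\ref{lem:lyap} for the plant with frozen input $u$, centered at $\bar x(u,w,d)$. Its formula, \eqref{eq:pi} and Gronwall's inequality show that it is uniformly Lipschitz in $u$. Hence, with $\tilde u=u-\bar u$,
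\[
\dot V\le-\tfrac\alpha2V+K\kappa\,(V+|\tilde u|),\qquad\tfrac{d}{dt}|\tilde u|\le\kappa\big(\|C\|V-\mu|\tilde u|\big).
\]
For small $\kappa$, the function $V+(2K/\mu)|\tilde u|$ decays exponentially, uniformly in $w$ and $d$.

By Theorem~\ref{thm:lift}, for such $\kappa$ and sufficiently small $\omega_c$, the linear error feedback
\begin{equation}\label{eq:tuning}
u=-\kappa\,\frac{(s+\omega_c)^N}{s^{N+1}}\,e
\end{equation}
regulates every polynomial of degree $N$ from every initial state. It contains no model of the plant, and no minimum-phase or matching condition has been used.

\subsection{Triangular plants}

Consider the possibly unstable plant
\[
\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i,w),\qquad i=1,\dots,n,
\]
with $x_{n+1}=u$, $e=x_1+Qw$ and $y=(x,e)$. The $\varphi_i$ are unknown, apart from a bound on their Lipschitz constants. Let $\dot x_0=e$ and $u=-\sum_{i=0}^n\binom{n+1}{i}\kappa^{n+1-i}x_i$.

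In the coordinates $v_i=\tilde x_i/\kappa^i$, the difference of two solutions satisfies $\dot v=\kappa A_0v+O(|v|)$, uniformly in $\kappa\ge1$, where $A_0$ is the companion matrix of $(s+1)^{n+1}$. For large $\kappa$ the loop contracts in a quadratic norm, so this is a set-point regulator with constants common to the whole class. Its lift is one linear regulator of order $N+1$ that regulates all these plants for all polynomials of degree $N$.

\subsection{A scalar plant}

Let $N\ge1$, let $\vartheta\in(0,1)$ be rational, and take
\[
\dot x=-x+b(u),\qquad e=x-w,\qquad b^{-1}(v)=v+\tfrac12\max(1,|v|)^{1-\vartheta/N}.
\]
The slope of $b$ lies in $[2/3,2]$, so Section~\ref{sec:stable} applies. A load on the last integrator of \eqref{eq:tuning} amounts to a shift of $w$, so Remark~\ref{rem:lead} applies too. Here $\pi_{\eta_0}(w,0)=-b^{-1}(w)/(\kappa\omega_c^N)$, and for $w=t^N$ formula \eqref{eq:lead} becomes
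\[
e(t)=-\frac{\prod_{j=0}^N(j-\vartheta)}{2\kappa\omega_c^N}\;t^{-1-\vartheta}+O(t^{-2}).
\]
Since $\vartheta$ can be arbitrarily small, the exponent in the rate $O(1/t)$ of Theorem~\ref{thm:main} cannot be improved.

This closed loop has no trajectory with $e\equiv0$. Such a trajectory would require $u=b^{-1}(w+\dot w)$, which is not a polynomial, whereas the regulator produces only polynomials when $e\equiv0$. Regulation thus takes place without an error-zeroing invariant manifold.

\section{Conclusions}\label{sec:concl}

For tame Lipschitz systems, the polynomial internal model retains the main property it has in linear theory: uniform exponential stability at set points implies asymptotic regulation. Robust regulation of polynomials of any degree therefore reduces to regulation of constants. Among linear exosystems without decaying modes, polynomials are the only signals for which stabilizing finite-dimensional Lipschitz regulators can have this robustness.

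The hypotheses are global. They exclude superlinear growth in the state and hard limits on the input, and we have not treated delays. The cutoff condition \eqref{eq:sg} is explicit, but the constant in \eqref{eq:main} depends on the complexity of the tame maps and has not been computed. Regional versions with saturation, and effective constants for semialgebraic plants, remain open.

\end{document}
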